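# The edges and the higher moments of the Hessian spectrum of DNNs throughout training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jacot, Gabriel and Hongler computed the limiting moments of the Hessian $H=I+S$ of a deep network whose widths tend to infinity one after another. In that limit all but finitely many eigenvalues collapse to zero. We resolve this part of the spectrum when the hidden layers have a common width $w\to\infty$. At each training time, its two edges lie at an explicit multiple of $\pm\sqrt{\log w/w}$ and converge to independent Poisson processes, with eigenvectors localized on single neurons. In particular, the smallest eigenvalue of the Hessian has Gumbel fluctuations. We also find the exact order and the limit of every higher moment of $S$, and we describe all moments of the Hessian along gradient descent in the mean-field limit.

## 1 Introduction

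The Hessian of the loss of a deep neural network (DNN) is the sum of a Gauss–Newton matrix $I$, whose rank is bounded by the size of the data, and a residual matrix $S$. For a convex cost, all negative curvature comes from $S$.

The main theorem of Jacot, Gabriel and Hongler [1] describes both matrices during training, in the sequential infinite-width limit. The moments of $I$ are given by the Neural Tangent Kernel (NTK) [2]. The first two moments of $S$ have explicit limits, its higher moments tend to zero, and the moments of $I$ and $S$ add up. For networks of equal widths, the same statement is conjectured in [1, Section 3.3].

That theorem does not locate any negative eigenvalue, beyond showing that they all tend to zero. How large is the negative curvature, how does it fluctuate, and which directions carry it?

### 1.1 Contributions

We take any fixed depth, equal hidden widths $w\to\infty$, and the class of nonlinearities of [1]. The statements on edges and on exact orders use a mild non-degeneracy assumption.

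- **Edges.** Apart from the outliers due to $I$, the extreme eigenvalues of $H(t)$ converge after rescaling to two independent Poisson processes. Each of the corresponding eigenvectors belongs to one neuron (Theorem 1).
- **Moments.** The theorem of [1] holds for equal widths, and for the squared loss it holds on the whole time axis. The higher moments $\mathrm{Tr}\,S^k$ have exact order $w^{1-k/2}$ for even $k$ and $w^{(1-k)/2}$ for odd $k$. We give their limits, and the limit of $w$ times the error in the addition of moments (Theorem 2). When $k$ is a multiple of $\log w$ larger than $2\log w$, the limit is a stable law (Corollary 1).
- **Mean-field limit.** Here [1] treats two moments at initialization, conditionally on its conjecture. We treat every moment after any fixed number of gradient steps, and the edges at initialization (Theorem 3).

### 1.2 Related works

Liu, Zhu and Belkin [3] bounded the norm of the Hessian of the network function by $w^{-1/2}$ up to logarithms. The exponents in Theorem 2 agree with the upper bounds conjectured by Dyer and Gur-Ari [4]. These bounds were proved in [4, 5] for special cases, including shallow networks and polynomial nonlinearities; see also [6]. Hessian spectra of shallow networks with growing datasets are studied in [7, 8].

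We rely on the law of large numbers for Tensor Programs [9, 10, 11]. The convergence of the even moments is a routine consequence of it, by the method used for Jacobians in [10]. It gives neither the odd moments, which live at the scale of fluctuations, nor individual eigenvalues. Quantitative versions of it appear in [12, 13], and Gaussian fluctuations of kernels were derived by physics methods in [14].

The closest analogue of Theorem 1 is the Poisson limit for the largest eigenvalues of random Laplacian matrices [15, 16]; see also [17] for deformed Wigner matrices. The mechanism, in which large diagonal entries create eigenvalues up to a second-order shift, comes from that literature. In our case the diagonal entries are matrices which depend nonlinearly on all the weights and on training. We know of no earlier edge fluctuation or localization theorem for the Hessian of a deep network.

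We also use Gaussian conditioning [18, 19] and Chatterjee's interpolation approach to normal approximation [20]. Corollary 1 parallels the stable limits for sums of random exponentials [21].

## 2 Setup

The layers are numbered $0,\dots,L$ with $L\ge2$. Their sizes are $n_0$, $n_1=\dots=n_{L-1}=w$ and $n_L=d$. The inputs $x_1,\dots,x_N$ are fixed, and only $w$ tends to infinity. As in [1], $\sigma\in C^4_b$, meaning that its first four derivatives are continuous and bounded. Set
$$\alpha^0_i=x_i,\qquad z^{\ell+1}_i=n_\ell^{-1/2}W^\ell\alpha^\ell_i+\beta b^\ell,\qquad \alpha^{\ell+1}_i=\sigma(z^{\ell+1}_i).$$
The weights and biases form $\theta\in\mathbb R^P$ and are initially iid $\mathcal N(0,1)$. The output vector $Y\in\mathbb R^{Nd}$ has entries $Y_\mu=(z_i^L)_c$ for $\mu=(i,c)$.

We write $\mathcal D$ and $\mathcal H$ for Jacobians and Hessians, $\|\cdot\|$ for the operator norm, $|\cdot|$ for the Euclidean norm and $\odot$ for the entrywise product.

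### 2.1 Cost and training

The cost $C:\mathbb R^{Nd}\to\mathbb R$ is $C^2$. Either its gradient is bounded on sublevel sets, as in [1], or it is bounded below. The parameters follow the gradient flow
$$\partial_t\theta=-\mathcal DY^Tr(t),\qquad r(t)=\nabla C(Y(t)).$$
The Hessian of $C\circ Y$ is $H=I+S$, where
$$I=\mathcal DY^T\,\mathcal HC\,\mathcal DY,\qquad S=\sum_\mu r_\mu\mathcal HY_\mu .$$

### 2.2 Gram matrices

Let $\Sigma^1_{ii'}=\Theta^1_{ii'}=x_i\cdot x_{i'}/n_0+\beta^2$. With $z\sim\mathcal N(0,\Sigma^\ell)$, define
$$\Sigma^{\ell+1}=\mathbb E\,\sigma(z)\sigma(z)^T+\beta^2\mathbf 1\mathbf 1^T,\qquad \dot\Sigma^{\ell+1}=\mathbb E\,\sigma'(z)\sigma'(z)^T,\qquad \Theta^{\ell+1}=\Sigma^{\ell+1}+\Theta^\ell\odot\dot\Sigma^{\ell+1}.$$
The backward covariances are $\Pi^{L-1}=\mathbf 1\mathbf 1^T$ and $\Pi^{\ell-1}=\Pi^\ell\odot\dot\Sigma^{\ell+1}$. The limiting NTK is $\tilde\Theta=\Theta^L\otimes \mathrm{Id}_d$, and the limiting dynamics is
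$$Y_\infty(0)\sim\mathcal N(0,\Sigma^L\otimes \mathrm{Id}_d),\qquad \partial_tY_\infty=-\tilde\Theta\, r_\infty(t),\qquad r_\infty(t)=\nabla C(Y_\infty(t)).$$

### 2.3 Non-degeneracy

Some results use the following assumption.

**(ND)** $\sigma$ is not affine, $\beta>0$, the inputs are distinct, and $\mathcal HC$ is everywhere positive definite.

The squared loss and the binary cross-entropy satisfy the last condition. The softmax cross-entropy is covered with $d-1$ in place of $d$: rotate the last layer and discard the output along $\mathbf 1$, which the cost ignores.

## 3 Main Theorems

### 3.1 The edges of the spectrum

Write $r=(r_1,\dots,r_N)$ with $r_i\in\mathbb R^d$. For $1\le\ell\le L-1$, take independent $z\sim\mathcal N(0,\Sigma^\ell)$ and $g\sim\mathcal N(0,\Pi^\ell\otimes \mathrm{Id}_d)$. The curvature of one neuron of layer $\ell$ is modelled by the $N\times N$ matrix
$$K_\ell=(\Theta^\ell)^{1/2}\,\mathrm{diag}\big(\sigma''(z_i)\,r_i\cdot g_i\big)\,(\Theta^\ell)^{1/2}.$$
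Its tail is governed by the seminorm
$$\kappa(r)=\max_{\ell,s,u}\Big(\sum_{i,i'}\Pi^\ell_{ii'}\,(r_i\cdot r_{i'})\,s_is_{i'}\,y_i^2y_{i'}^2\Big)^{1/2},\qquad y=(\Theta^\ell)^{1/2}u,$$
where $|u|=1$ and $s$ ranges over the support of the law of $\sigma''(z)$. For example, if $N=d=1$ and $\beta>0$, then $\kappa(r)=|r|\,\|\sigma''\|_\infty\max_\ell\Theta^\ell\sqrt{\Pi^\ell}$.

The effect of the other neurons is a bounded symmetric matrix $Q_\ell$. Its entries are polynomials in $\sigma'(z)$ and $r$ which do not depend on $w$; they are defined in Appendix B.3. When $\kappa(r)>0$, put
$$a_w=\kappa(r)\sqrt{2\log w},\qquad \nu_w(x)=w\sum_{\ell=1}^{L-1}\mathbb P\big(\lambda_{\max}(K_\ell+Q_\ell/a_w)>x\big),\qquad b_w(r)=\inf\{x:\nu_w(x)\le1\}.$$
Thus $b_w(r)$ is determined by Gaussian integrals of fixed dimension. It satisfies $b_w(r)\sim a_w$ (Lemma 10).

Let $(\gamma_j^+)_{j\ge1}$ and $(\gamma_j^-)_{j\ge1}$ be the arrival times of two Poisson processes of rate one, independent of each other and of $Y_\infty(0)$.

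**Theorem 1.** *Assume (ND) and fix $t\ge0$. Let $\lambda_1\ge\dots\ge\lambda_P$ be the eigenvalues of $H(t)$. The first $Nd$ are within $o_{\mathbb P}(1)$ of the eigenvalues of $\mathcal HC(Y(t))\tilde\Theta$. For the others, put*
$$\lambda_j^+=\lambda_{Nd+j},\qquad\lambda_j^-=-\lambda_{P+1-j},\qquad \xi_j^\pm=\frac{\sqrt{2\log w}}{\kappa(r(t))}\Big(\sqrt w\,\lambda_j^\pm-b_w(r(t))\Big).$$
*For every fixed $j_0$:*

1. *The vector $\big(Y(0),(\xi_j^+,\xi_j^-)_{j\le j_0}\big)$ converges in law to $\big(Y_\infty(0),(-\log\gamma_j^+,-\log\gamma_j^-)_{j\le j_0}\big)$.*
2. *For each of these $2j_0$ eigenvalues there is a hidden neuron such that the unit eigenvector is within $o_{\mathbb P}(1)$ of the span of the gradients of that neuron's $N$ pre-activations. These neurons are distinct with probability tending to one.*

*Both statements also hold for $S(t)$, with $\lambda_j^+=\lambda_j$.*

*Proof.* Proposition 2 in Appendix B proves both statements for a class of matrices containing $\sqrt w\,S(t)$. Proposition 3 in Appendix C identifies the $Nd$ outliers, and shows that $\sqrt w\,H(t)$ belongs to this class once they are removed. ∎

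In particular, $\lambda_{\min}(H(t))=-(1+o_{\mathbb P}(1))\,\kappa(r(t))\sqrt{2\log w/w}$, and $\mathbb P(\xi_1^-\le y)\to\exp(-e^{-y})$.

### 3.2 The moments

In the next theorem, a *form* is a homogeneous polynomial in $r\in\mathbb R^{Nd}$.

**Theorem 2.** *There are deterministic forms $m_k$ of even degree $k$, random forms $G_k(t;\cdot)$ of odd degree $k$, a deterministic matrix $\Gamma$ of quadratic forms and a random matrix $\Omega(t;\cdot)$ of linear forms with the following properties.*

1. *The family $(Y_\infty(0),\Omega(0),G_1(0),G_3(0),\dots)$ is centered Gaussian. For deterministic, time-independent linear maps $\Lambda_k$ and $\Lambda_\Omega$,*
$$\partial_tG_k=-\Lambda_k\,r_\infty(t),\qquad\partial_t\Omega=-\Lambda_\Omega\, r_\infty(t).$$
2. *Write $\mathsf C=\mathcal HC(Y_\infty(t))$. For every $T<\infty$, jointly in law for the uniform topology on $[0,T]$, we have $Y\to Y_\infty$, $\mathrm{Tr}\,I^k\to\mathrm{Tr}(\mathsf C\tilde\Theta)^k$ and*
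$$w^{k/2-1}\,\mathrm{Tr}\,S^k\to m_k(r_\infty(t))\quad(k\text{ even}),\qquad w^{(k-1)/2}\,\mathrm{Tr}\,S^k\to G_k(t;r_\infty(t))\quad(k\text{ odd}).\tag{3.1}$$
*Jointly with these, for $k\ge2$,*
$$w\big(\mathrm{Tr}H^k-\mathrm{Tr}I^k-\mathrm{Tr}S^k\big)\to k\,\mathrm{Tr}\big[(\mathsf C\tilde\Theta)^{k-2}\mathsf C\,\Omega(t;r_\infty(t))\big]+k\,\mathrm{Tr}\big[(\mathsf C\tilde\Theta)^{k-3}\mathsf C\,\Gamma(r_\infty(t))\big],\tag{3.2}$$
*where the last term is absent for $k=2$. If $C$ is strongly convex and $\tilde\Theta\succ0$, one may take $T=\infty$.*

3. *For $k=1,2$, the limits in (3.1) are those of [1, Theorem 1].*
4. *Under (ND), for each $k\ge2$ and each finite $t$, the limit in (3.1) is almost surely nonzero.*

*Proof.* The statements on $Y$ and $I$ follow from Lemma 5 and the identity $\mathrm{Tr}I^k=\mathrm{Tr}(\mathcal HC\,\mathcal DY\mathcal DY^T)^k$. Those on $S$ are Proposition 1, and (3.2) is proved in Proposition 3. All limits come from Lemma 5, so they hold jointly. ∎

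Moments of growing order are governed by the edges instead.

**Corollary 1.** *Assume (ND) and fix $t$. Let $k=k_w$ have fixed parity, with $2\log w/k\to\zeta\in(0,1)$. Then, in law,*
$$\Big(\frac{\sqrt w}{b_w(r(t))}\Big)^k\,\mathrm{Tr}\,S(t)^k\to\sum_j(\gamma_j^+)^{-1/\zeta}+(-1)^k\sum_j(\gamma_j^-)^{-1/\zeta}.$$

The limit is a $\zeta$-stable variable, positive for even $k$ and symmetric for odd $k$. The proof is in Appendix B.5.

### 3.3 Mean-field limit

Following [1, Section 3.3], divide the output by $\sqrt w$, and multiply the learning rate and the Hessian by $w$. For a fixed $\eta>0$ and $t\in\mathbb N$, this gives
$$\theta_{t+1}=\theta_t-\eta w\,\nabla\big[C(Y/\sqrt w)\big](\theta_t),\qquad H^{\rm mf}_t=w\,\mathcal H\big[C(Y/\sqrt w)\big](\theta_t).$$

**Theorem 3.** *Let $C$ be $C^3$ with polynomially bounded derivatives, and put $r=\nabla C(0)$.*

1. *For all $k$ and $t$, $w^{-1}\mathrm{Tr}(H_t^{\rm mf})^k$ converges in probability to a constant. The variables $w^{-1/2}\big(\mathrm{Tr}(H_t^{\rm mf})^k-\mathbb E\,\mathrm{Tr}(H_t^{\rm mf})^k\big)$ converge jointly in law to a centered Gaussian family.*
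2. *At initialization, $w^{-1}\mathrm{Tr}(H_0^{\rm mf})^k\to m_k(r)$ for even $k$, and $w^{-1/2}\mathrm{Tr}(H_0^{\rm mf})^k\to G_k(0;r)$ in law for odd $k$.*
3. *Assume (ND), and that $\kappa$ is differentiable at $r$. Then both statements of Theorem 1 hold with $r$ in place of $r(t)$, and with the $j$-th largest eigenvalue of $\pm H_0^{\rm mf}$ in place of $\sqrt w\lambda_j^\pm$.*

The proof is in Appendix C. For the squared loss, the differentiability condition holds for almost all labels. The initial sharpness then diverges like $\kappa(r)\sqrt{2\log w}$. This growth is slow, but it shows that the width-independence of the sharpness observed in [22] is not exact for smooth nonlinearities with Gaussian initialization.

## 4 Conclusion

The part of the Hessian spectrum that vanishes in the infinite-width limit has a precise structure. Its even moments are deterministic functions of the residual, and its odd moments are driven by Gaussian variables that drift during training. Its extreme eigenvalues come from the few neurons with the largest curvature.

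We have not determined the edges in the mean-field limit after training has started, nor the joint law of the edges at different times.

## A Preliminaries

**Lemma 1.** *Under (ND), $\Sigma^\ell\succ0$ for $\ell\ge2$, $\Pi^\ell\succ0$ for $1\le\ell\le L-2$, and $\tilde\Theta\succ0$. For each $t$, the vector $r_\infty(t)$ has a density.*

*Proof.* If $\Sigma^2v=0$, then $\sum_iv_i\sigma(u\cdot x_i+b)=0$ for all $u,b$. Mollifying in $b$, we may assume that $\sigma$ is smooth, Lipschitz and not affine, hence not a polynomial. Choose $u_0$ such that the numbers $u_0\cdot x_i$ are distinct. Differentiating $m$ times at $u=0$ in the direction $u_0$ gives $\sum_iv_i(u_0\cdot x_i)^m=0$ for all $m\ge0$. So $v=0$.

If $z$ has full support and $\psi$ is continuous and non-constant, the variables $\psi(z_i)$ are linearly independent. With the Schur product theorem, this gives the other positivity claims. Finally, $Y_\infty(0)$ has a density, and both the time-$t$ map of the limiting flow and $\nabla C$ are local diffeomorphisms. ∎

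### A.1 A factorization of the Hessian

Put $A^\ell=W^\ell/\sqrt w$ for $\ell\ge1$. For $\mu=(i,c)$, define the backward vectors
$$\delta^L_\mu=\sqrt w\,e_c,\qquad g^\ell_\mu=(A^\ell)^T\delta_\mu^{\ell+1},\qquad\delta^\ell_\mu=\sigma'(z_i^\ell)\odot g_\mu^\ell\qquad(1\le\ell\le L-1).$$
Write $g_i^\ell(r)=\sum_cr_{ic}\,g^\ell_{ic}$, and define $\delta_i^\ell(r)$ in the same way.

A *neuron* is a pair $n=(\ell,j)$ with $1\le\ell\le L-1$ and $1\le j\le w$. Its coordinates in the vectors above form $z_n\in\mathbb R^N$ and $g_n\in\mathbb R^{Nd}$. Let $\mathcal E=\bigoplus_n\mathbb R^N$; its elements are also written as families $y_i^\ell\in\mathbb R^w$. An operator on $\mathcal E$ is *local* if it is block diagonal, with one $N\times N$ block per neuron.

Let $D$ and $\Delta$ be the diagonal operators with entries $\sigma'(z_i^\ell)$ and $\sigma''(z_i^\ell)\odot g_i^\ell(r)$. Define $\mathbf A$ on $\mathcal E$ by $(\mathbf Ay)_i^1=0$ and $(\mathbf Ay)_i^{\ell+1}=A^\ell y_i^\ell$. For a direction $h=(\dot W,\dot b)$, define $U,V:\mathbb R^P\to\mathcal E$ by
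$$(Uh)_i^\ell=n_{\ell-1}^{-1/2}\dot W^{\ell-1}\alpha_i^{\ell-1}+\beta\dot b^{\ell-1},\qquad(Vh)_i^\ell=w^{-1/2}(\dot W^\ell)^T\delta_i^{\ell+1}(r).$$
The Jacobian of the hidden pre-activations is $J=\mathbf TU$, where $\mathbf T=\sum_{p=0}^{L-2}(\mathbf AD)^p$. Their second derivatives along $h$ satisfy $\ddot z^1=0$ and
$$\ddot z^{\ell+1}=A^\ell\big(\sigma'(z^\ell)\odot\ddot z^\ell+\sigma''(z^\ell)\odot\dot z^\ell\odot\dot z^\ell\big)+2w^{-1/2}\dot W^\ell\big(\sigma'(z^\ell)\odot\dot z^\ell\big).$$
Pairing with $\delta^{\ell+1}_i(r)$ and summing over $\ell$ and $i$ gives
$$M(\theta,r):=\sqrt w\sum_\mu r_\mu\mathcal HY_\mu=J^T\Delta J+J^TDV+V^TDJ.\tag{A.1}$$
Thus $\sqrt w\,S(t)=M(\theta(t),r(t))$, and $M$ has rank $O(w)$.

Let $\hat\Sigma^\ell_{ii'}=\alpha_i^{\ell-1}\cdot\alpha_{i'}^{\ell-1}/n_{\ell-1}+\beta^2$. With $\mu=(i,c)$ and $\mu'=(i',c')$, the definitions give four identities.

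- **(G1)** $UU^T$ and $VV^T$ are local. Their blocks in layer $\ell$ are $\hat\Sigma^\ell$ and $\big(\delta_i^{\ell+1}(r)\cdot\delta_{i'}^{\ell+1}(r)/w\big)_{ii'}$.
- **(G2)** The nonzero $w\times w$ blocks of $UV^T$ are $\delta_{i'}^{\ell+1}(r)(\alpha_i^\ell)^T/w$, for $1\le\ell\le L-2$.
- **(G3)** $(U\nabla Y_\mu)_{i'}^\ell=\hat\Sigma_{ii'}^\ell\,\delta_\mu^\ell/\sqrt w$ and $(V\nabla Y_\mu)_{i'}^\ell=\big(\delta_{i'}^{\ell+1}(r)\cdot\delta_\mu^{\ell+1}/w\big)\,\alpha_i^\ell/\sqrt w$.
- **(G4)** $\nabla Y_\mu\cdot\nabla Y_{\mu'}=\sum_{\ell=1}^L\hat\Sigma_{ii'}^\ell\,\delta_\mu^\ell\cdot\delta_{\mu'}^\ell/w$.

### A.2 Programs

The input of a *program* consists of finitely many $w\times w$ matrices $W$, vectors in $\mathbb R^w$ and real numbers $b$, all with iid $\mathcal N(0,1)$ entries. Starting from the input vectors and the scalars $b/\sqrt w$, the program builds vectors and scalars by a finite list of instructions that does not depend on $w$. An instruction is one of:

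- $u\mapsto Wu/\sqrt w$ or $u\mapsto W^Tu/\sqrt w$;
- a function $\psi$ of earlier vectors and scalars, applied coordinatewise;
- the average $u\mapsto\langle u\rangle=w^{-1}\sum_ju_j$.

The program is $C^m$ if each $\psi$ is $C^m$ with polynomially bounded derivatives up to order $m$. We use the following case of [10, Theorem E.15] and [11, Theorem 7.4].

**Master Theorem.** *Every scalar of a $C^1$ program converges almost surely to a deterministic limit as $w\to\infty$.*

Those references also compute the limit by a finite recursion of Gaussian integrals.

Call a random variable $X$ *moderate* if, for some constant $c_0$, $\|X\|_{L^p}\le(p+\log w)^{c_0}$ for all $p,w\ge2$. Sums and products of moderate variables are moderate. So is the maximum of $w$ identically distributed ones, as one sees by using the exponent $p+\log w$. We also use the Gaussian Poincaré inequality $\|F-\mathbb EF\|_{L^p}\le c_0\sqrt p\,\||\nabla F|\|_{L^p}$.

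**Lemma 2.** *Let $u$ be a vector and $\phi$ a scalar of a $C^1$ program. The suprema of $\|u\|_\infty$, $\|\mathcal Du\|$, $|\phi|$ and $\sqrt w|\nabla\phi|$ over a ball of fixed radius $R$ around the random input are moderate. Moreover $\phi$ converges in every $L^p$, $p<\infty$.*

*Proof.* We use induction along the program. The claim is clear for the inputs, and the chain rule handles coordinatewise functions and averages.

Let $u'=Wu/\sqrt w$. Since $\|W\|/\sqrt w$ is moderate, so are the suprema of $|u'|/\sqrt w$ and of
$$\|\mathcal Du'\|\le\|W\|\,\|\mathcal Du\|/\sqrt w+\|u\|_\infty .$$
The coordinates of $u'$ are exchangeable, so $\mathbb E(u'_j)^2=\mathbb E|u'|^2/w$ is at most polylogarithmic. By the Poincaré inequality $u_j'$ is moderate, hence so is $\|u'\|_\infty$. Passing to the ball adds at most $R\sup\|\mathcal Du'\|$.

Finally, the Poincaré inequality gives $\|\phi-\mathbb E\phi\|_{L^p}\to0$, and the Master Theorem then forces $\mathbb E\phi$ to converge. ∎

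**Lemma 3.** *Let $\phi,\tilde\phi$ be scalars and $u$ a vector of a $C^2$ program. Then $w\nabla\phi\cdot\nabla\tilde\phi$ is a scalar, and $w\,\mathcal Du[\nabla\phi]$ is a vector, of a $C^1$ program.*

*The first claim also holds for gradients with respect to only some of the inputs, and when the two gradients are evaluated at different linear combinations of independent copies of the inputs.*

*Proof.* Put $\bar u=w\,\partial\phi/\partial u$ for each vector and $\bar\phi'=\partial\phi/\partial\phi'$ for each scalar. Back-propagation computes them as follows.

- The instruction $u'=Wu/\sqrt w$ adds $W^T\bar u'/\sqrt w$ to $\bar u$, and adds $\bar u'u^T/\sqrt w$ to the $W$-component of $w\nabla\phi$. The transposed instruction is analogous.
- A coordinatewise instruction with output $u'$ adds $\bar u'\odot\partial_u\psi$ to $\bar u$, and adds $\langle\bar u'\odot\partial_{\phi'}\psi\rangle$ to $\bar\phi'$.
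- The instruction $\phi'=\langle u\rangle$ adds $\bar\phi'\mathbf 1$ to $\bar u$.

These are $C^1$ instructions. So each component of $w\nabla\phi$ is a program vector, $\sqrt w$ times a program scalar, or a finite sum of matrices $u_1u_2^T/\sqrt w$. It follows that $w\nabla\phi\cdot\nabla\tilde\phi$ is a polynomial in scalars and averages. This also holds in the stated variants, because linear combinations of inputs can be applied within a program.

To differentiate $u$ in the direction $w\nabla\phi$, apply the chain rule forwards. This uses only first derivatives of the functions $\psi$, and the identity $(u_1u_2^T/w)u=\langle u_2\odot u\rangle u_1$. ∎

An *observable* is a function $F(\theta)=\mathbb E_\xi\phi(\theta,\xi)$, where $\phi$ is a scalar of a $C^2$ program whose inputs are $\theta$ and one more vector $\xi$. Here $W^0$ and $W^{L-1}$ are regarded as families of input vectors. Put
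$$\hat F(\theta)=\sqrt w\,\big(F(\theta)-\mathbb EF(\theta(0))\big).$$

For fixed $r$, $p\ge0$ and $k\ge1$, the following are observables:
$$Y_\mu/\sqrt w,\qquad\nabla Y_\mu^TM^p\,\nabla Y_{\mu'},\qquad w^{-1}\mathrm{Tr}M^k.\tag{A.2}$$
This is clear for the first. For the others, insert (A.1), and eliminate $U$ and $V$ by (G1)–(G4) and cyclicity of the trace. What remains are products of the matrices $A^\ell$ and their transposes, diagonal matrices of program vectors, program scalars and matrices $u_1u_2^T/w$. For such a product $X$ we have $w^{-1}\mathrm{Tr}X=\mathbb E_\xi\langle\xi\odot X\xi\rangle$. The program is $C^2$ because it uses only $\sigma,\sigma',\sigma''$ and polynomials.

Lemma 2 and (A.1) also show that the supremum of $\|M\|$ over a fixed ball around $\theta(0)$ is moderate.

**Lemma 4.** *Let $F$ be a finite family of observables. At initialization, $F$ converges to a constant in every $L^p$, and $\hat F$ converges in law, with all moments, to a centered Gaussian vector. Each $\nabla\hat F\cdot\nabla Y_\mu$ converges to a constant $\Lambda^F_\mu$ in every $L^p$, uniformly on any fixed ball around $\theta(0)$.*

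*Proof.* The first claim follows from Lemma 2. By Lemma 3, $\nabla\hat F\cdot\nabla Y_\mu$ is the $\xi$-average of a scalar of a $C^1$ program. By Lemma 2 this scalar converges, and its oscillation on the ball is $w^{-1/2}$ times a moderate variable. This proves the last claim.

For the Gaussian limit it suffices, by linearity, to treat one observable. Let $\theta=\theta(0)$, let $\theta'$ be an independent copy, and put
$$\mathcal I_s=\nabla\hat F(\theta)\cdot\nabla\hat F\big(s\theta+\sqrt{1-s^2}\,\theta'\big),\qquad s\in[0,1].$$
By Lemma 3, $\mathcal I_s$ is the average, over two independent copies of $\xi$, of a scalar of a $C^1$ program. So it converges in every $L^p$ to a constant. Also $\mathbb E|\mathcal I_s|\le\mathbb E\,\mathcal I_1$, which is bounded. By dominated convergence, $\int_0^1\mathcal I_s\,ds$ converges in $L^1$ to a constant $v$.

Let $\chi(y)=\mathbb Ee^{iy\hat F}$. The Gaussian covariance identity
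$$\mathrm{Cov}(F_1,F_2)=\int_0^1\mathbb E\big[\nabla F_1(\theta)\cdot\nabla F_2(s\theta+\sqrt{1-s^2}\,\theta')\big]ds$$
gives $\chi'(y)=-y\,\mathbb E\big[e^{iy\hat F}\int_0^1\mathcal I_s\,ds\big]=-yv\chi(y)+o(1)$, locally uniformly in $y$. Hence $\chi(y)\to e^{-vy^2/2}$. Since $|\nabla\hat F|^2=\mathcal I_1$, the Poincaré inequality bounds all moments of $\hat F$. ∎

For $F=Y/\sqrt w$ we have $\hat F=Y$. The limiting covariance is then $\Sigma^L\otimes\mathrm{Id}_d$, and $\Lambda^F=\tilde\Theta$. These are the standard Gaussian process and NTK limits [9].

### A.3 Training

**Lemma 5.** *For $T<\infty$, the variables $\sup_{t\le T}|\theta(t)-\theta(0)|$ and $\sup_{t\le T}|Y(t)|$ are tight. For a finite family $F$ of observables, $(Y(t),\hat F(\theta(t)))$ converges in law, uniformly on $[0,T]$, to $(Y_\infty,\hat F_\infty)$. This limit is centered Gaussian at time $0$, and*
$$\partial_t\hat F_\infty=-\sum_\mu\Lambda_\mu^F\,r_{\infty,\mu}(t).$$
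*If $C$ is strongly convex and $\tilde\Theta\succ0$, the same holds for $T=\infty$.*

*Proof.* Stop the flow when it leaves the ball of radius $R$ around $\theta(0)$. On this ball, $\mathcal DY\mathcal DY^T\to\tilde\Theta$ uniformly by Lemma 4.

If $\nabla C$ is bounded on sublevel sets, then $|r(t)|$ is bounded in terms of $C(Y(0))$, and hence so is the speed of $\theta$. If $C$ is bounded below, then
$$|\theta(t)-\theta(0)|^2\le T\int_0^t|\partial_s\theta|^2ds\le T\big(C(Y(0))-\inf C\big).$$
In both cases, with probability tending to one, the displacement is bounded by a tight variable that does not depend on $R$. Taking $R$ large proves the first tightness claim, and the bound on $\mathcal DY$ gives the second.

Lemma 4 now gives $\partial_t\hat F=-\sum_\mu(\Lambda^F_\mu+o_{\mathbb P}(1))r_\mu(t)$ uniformly in $t$, and this includes the case $\hat F=Y$. Since $\nabla C$ is locally Lipschitz, Gronwall's lemma and the convergence of the initial values prove the convergence in law.

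In the strongly convex case, $\partial_t(C-\min C)\le-c_0(C-\min C)$ up to the stopping time, with probability tending to one. So $|r(t)|\le Xe^{-c_0t/2}$, with $X$ tight and $c_0>0$, neither depending on $R$. This gives tightness on $[0,\infty)$. It also shows that $Y$ and $\hat F$ vary by $O_{\mathbb P}(e^{-c_0T/2})$ after time $T$, which extends the convergence to $[0,\infty)$. ∎

## B The Matrix S

### B.1 Moments

**Proposition 1.** *The limits (3.1) hold, with $G_k$ as in statement 1 of Theorem 2. Statements 3 and 4 of that theorem also hold.*

*Proof.* **Convergence.** The coefficients of the form $F_k(\theta;r)=w^{-1}\mathrm{Tr}M(\theta,r)^k$ are linear combinations of finitely many of its values, so they are observables. We have
$$\mathrm{Tr}S(t)^k=w^{1-k/2}F_k(\theta(t);r(t)).$$
For even $k$, Lemmas 4 and 5 give (3.1) with $m_k=\lim\mathbb EF_k(\theta(0))$.

Let $\mathsf R$ change the sign of the parameters of the last layer. It preserves the initial law, and $M(\mathsf R\theta,r)=-\mathsf RM(\theta,r)\mathsf R$. For odd $k$ we therefore have $\mathbb EF_k(\theta(0))=0$, and Lemma 5 applies to $\hat F_k=\sqrt wF_k$.

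**The first two moments.** Let $f_1,f_2$ be one output of a network of depth $\ell$, evaluated at two inputs. Let $\triangle$ be the Laplacian in $\theta$. By Lemma 4, $(f_1,f_2,\triangle f_1,\triangle f_2)$ converges with all moments to a centered Gaussian vector $(z_1,z_2,y_1,y_2)$. Define
$$\Xi=\mathbb E[y_1y_2],\qquad\Phi=\mathbb E[y_1z_2],\qquad\Lambda=\lim\nabla\triangle f_1\cdot\nabla f_2,\qquad\Upsilon=\lim\mathrm{Tr}(\mathcal Hf_1\mathcal Hf_2).$$
These kernels vanish at depth one. Their analogues for two different outputs vanish by sign symmetry. At depth $L$ they determine $G_1$ and $m_2$.

An output of depth $\ell+1$ is $w^{-1/2}\sum_jv_j\sigma(f^{(j)})+\beta b$, where each $f^{(j)}$ is an output of depth $\ell$. Averaging over $v$ and $b$, the four kernels at depth $\ell+1$ are the limits of the expectations of
$$\triangle\sigma(f_1)\,\triangle\sigma(f_2),\qquad\triangle\sigma(f_1)\,\sigma(f_2),\qquad\nabla\triangle\sigma(f_1)\cdot\nabla\sigma(f_2)+\triangle\sigma(f_1)\,\sigma(f_2),$$
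$$\mathrm{Tr}\big(\mathcal H\sigma(f_1)\,\mathcal H\sigma(f_2)\big)+2\nabla\sigma(f_1)\cdot\nabla\sigma(f_2).$$
Expand these by the chain rule. Terms containing a Hessian between two gradients tend to zero, because $\sqrt w\|\mathcal Hf_i\|$ is moderate. With $q_i=\sigma'(z_i)y_i+\sigma''(z_i)\Theta^\ell_{ii}$, we obtain
$$\Xi_+=\mathbb E[q_1q_2],\qquad\Phi_+=\mathbb E[q_1\sigma(z_2)],\qquad\Upsilon_+=(\Upsilon+2\Theta^\ell_{12})\dot\Sigma^{\ell+1}_{12}+(\Theta^\ell_{12})^2\,\mathbb E[\sigma''(z_1)\sigma''(z_2)],$$
$$\Lambda_+=\Lambda\dot\Sigma_{12}^{\ell+1}+\Theta_{12}^\ell\,\mathbb E\big[(\sigma''(z_1)y_1+\sigma'''(z_1)\Theta_{11}^\ell)\sigma'(z_2)\big]+\Phi_+ .$$
These are the recursions that define the kernels in [1, proofs of Lemmas 3 and 4].

**Exact order.** Assume (ND) and fix $\mu=(i,c)$. The recursion gives $m_2(e_\mu)\ge2\Theta_{ii}^{L-1}\dot\Sigma_{ii}^L>0$. Since $M$ has rank $O(w)$, Hölder's inequality gives $m_k(e_\mu)>0$ for all even $k$. A nonzero polynomial vanishes only on a null set, so $m_k(r_\infty(t))\ne0$ almost surely by Lemma 1.

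Let $k\ge3$ be odd, and let $v$ be row $c$ of $W^{L-1}$. The matrix $M(\theta,e_\mu)$ is affine in $v$. The coefficient of $v_j$ is
$$X_j=\sigma''(f)\nabla f\nabla f^T+\sigma'(f)\mathcal Hf,\qquad f=(z_i^{L-1})_j .$$
So $\hat F_k(\theta;e_\mu)$ is a polynomial of degree at most $k$ in $v$, in which $v_j^k$ has coefficient $w^{-1/2}\mathrm{Tr}X_j^k$. Subtracting an affine function $\varphi(Y)$ does not change these coefficients. Bessel's inequality for the Hermite polynomials of degree $k$ in each $v_j$ gives
$$\mathbb E\big(\hat F_k(\theta(0);e_\mu)-\varphi(Y(0))\big)^2\ge k!\,\mathbb E(\mathrm{Tr}X_1^k)^2 .$$
The matrix $\mathcal Hf$ has rank $O(w)$, and $\sqrt w\|\mathcal Hf\|$ is moderate. As $k\ge3$, it follows that $\mathrm{Tr}X_1^k=(\sigma''(f)\Theta_{ii}^{L-1})^k+o_{\mathbb P}(1)$. By Fatou's lemma, the right side above has a positive lower limit.

The conditional variance of $G_k(0;r)$ given $Y_\infty(0)$ is a deterministic polynomial in $r$, and we have just shown that it is positive at $e_\mu$. Both $r_\infty(t)$ and $G_k(t)-G_k(0)$ are functions of $Y_\infty(0)$. So, given $Y_\infty(0)$, the variable $G_k(t;r_\infty(t))$ is almost surely a non-degenerate Gaussian. ∎

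### B.2 Independent neurons

For the rest of Appendix B we assume (ND). A quantity is *polylog* if it is $O_{\mathbb P}((\log w)^p)$ for some $p$. It is *negligible* if it is $O_{\mathbb P}((\log w)^{-p})$ for every $p$. We write $X\approx X'$ when $\|X-X'\|$ is negligible.

Given a $\sigma$-field $\mathcal F$, a vector $p$ is *flat* if it is $\mathcal F$-measurable and $\sqrt w\|p\|_\infty$ is polylog. A matrix is flat if it is a sum of a bounded number of matrices $pq^T$ with $p$ and $q$ flat. Unless a time is indicated, quantities are taken at initialization.

**Lemma 6.** *The initial parameters can be constructed together with the following objects:*

- *mutually independent variables $Y_\infty(0)$, $\bar z_n\sim\mathcal N(0,\Sigma^\ell)$ and $\bar g_n\sim\mathcal N(0,\Pi^\ell\otimes\mathrm{Id}_d)$, where $n=(\ell,j)$ ranges over the neurons;*
- *a $\sigma$-field $\mathcal F$ for which these variables and all $z_n,g_n$ are measurable;*
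- *independent standard Gaussian $w\times w$ matrices $B^1,\dots,B^{L-2}$, independent of $\mathcal F$.*

*The quantities $|Y(0)-Y_\infty(0)|$, $\max_n|z_n-\bar z_n|$ and $\max_n|g_n-\bar g_n|$ are negligible. For $1\le\ell\le L-2$ there are flat matrices $X_1,X_2,X_3$ with*
$$A^\ell=(1-X_1)\frac{B^\ell}{\sqrt w}(1-X_2)+X_3.\tag{B.1}$$

*Proof.* Take the following independent standard Gaussian arrays:

- $W^0$, $b^0$ and $\tilde W^{L-1}\in\mathbb R^{d\times(w+1)}$;
- $E^\ell\in\mathbb R^{n_{\ell+1}\times N}$ for $1\le\ell\le L-1$;
- $F^\ell\in\mathbb R^{(w+1)\times Nd}$ and $[B^\ell,\hat b^\ell]\in\mathbb R^{w\times(w+1)}$ for $1\le\ell\le L-2$.

Let $\mathcal F$ be generated by all of them except the $B^\ell$.

Going up the layers, write the matrix with columns $(\alpha_i^\ell/\sqrt w,\beta)$ in polar form $O^\ell(\hat\Sigma^{\ell+1})^{1/2}$, where $O^\ell$ has orthonormal columns. Set $[z_1^{\ell+1},\dots,z_N^{\ell+1}]=E^\ell(\hat\Sigma^{\ell+1})^{1/2}$.

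Then, going down the layers, set
$$[W^\ell,b^\ell]=E^\ell(O^\ell)^T+\tilde W^\ell\big(1-O^\ell(O^\ell)^T\big).$$
For $\ell\le L-2$, the $w\times Nd$ matrix $\delta^{\ell+1}$ is already defined at this stage. We write $\delta^{\ell+1}/\sqrt w=\tilde O^\ell(\hat\Pi^\ell)^{1/2}$ in polar form and use
$$\tilde W^\ell=\tilde O^\ell(F^\ell)^T+\big(1-\tilde O^\ell(\tilde O^\ell)^T\big)[B^\ell,\hat b^\ell].$$

Given $W^0$, $b^0$, all the $E$'s and the higher $\tilde W$'s, the matrix $\tilde W^\ell$ is standard Gaussian. So the $\tilde W^\ell$ are independent standard Gaussian matrices, independent of $W^0$, $b^0$ and the $E$'s. It follows that $[W^\ell,b^\ell]$ is standard Gaussian given the lower layers. The parameters thus have the correct law, and their pre-activations are the vectors $z_i^\ell$ defined above.

Put $\bar z^1=z^1$ and $\bar z^{\ell+1}=E^\ell(\Sigma^{\ell+1})^{1/2}$. The last of these is $Y_\infty(0)$. Let $\bar g^{L-1}_{ic}$ consist of the first $w$ entries of row $c$ of $\tilde W^{L-1}$. For $\ell\le L-2$, let $\bar g^\ell$ consist of the first $w$ rows of $F^\ell(\Pi^\ell\otimes\mathrm{Id}_d)^{1/2}$.

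We use the following observation repeatedly.

> (∗) Suppose that $(z_n,g_n)$ is uniformly negligibly close to $(\bar z_n,\bar g_n)$ in a layer. Then the layer average of a function with polynomially bounded gradient is negligibly close to its Gaussian expectation.

It follows from Chebyshev's inequality, since all Gaussian entries are uniformly polylog. For a function of $z_n$ alone, only the hypothesis on $z_n$ is needed.

By upward induction, (∗) gives $\hat\Sigma^\ell\approx\Sigma^\ell$ and the claims on $z_n$ and $Y(0)$. Let $O'$ consist of the first $w$ rows of $O^\ell$. Its columns are flat because $\Sigma^{\ell+1}\succ0$.

We treat $g$ by downward induction. The matrix $W^{L-1}$ differs from the first $w$ columns of $\tilde W^{L-1}$ by $(E^{L-1}-\tilde W^{L-1}O^{L-1})O'^T$. Its entries are uniformly negligible, because the first factor is a Gaussian matrix of fixed size and law.

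For $\ell\le L-2$, (∗) gives $\hat\Pi^\ell\approx\Pi^\ell\otimes\mathrm{Id}_d\succ0$, so $\tilde O^\ell$ has flat columns. Dropping the index $\ell$, the matrix $g^\ell$ consists of the first $w$ rows of
$$F\hat\Pi^{1/2}+\sqrt w\,O\,\big(E^T\delta^{\ell+1}/w\big)-O\,(O^TF)\,\hat\Pi^{1/2}.$$
The matrix $O^TF$ is standard Gaussian of fixed size. Up to a negligible error, $E^T\delta^{\ell+1}/w$ is an average of iid terms. These are centered, because $\bar g^{\ell+1}$ is centered and independent of $E^\ell$, so the average is negligible. This proves the claim on $g^\ell$. The formula also shows that $g^\ell$ is $\mathcal F$-measurable.

Finally, (B.1) holds with $X_1=\tilde O\tilde O^T$ and $X_2=O'O'^T$. If $o^T$ is the last row of $O$ and $F'$ consists of the first $w$ rows of $F$, then
$$\sqrt w\,X_3=EO'^T+\tilde OF'^T-\tilde O(F^TO)O'^T-(1-X_1)\,\hat b\,o^TO'^T .$$
So $X_3$ is flat. ∎

We work with this coupling from now on.

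**Lemma 7.** *For fixed $t$ we have $r(t)\approx r_\infty(t)$, $J(t)\approx J(0)$, $\mathcal DY(t)\approx\mathcal DY(0)$ and $\sqrt w\,S(t)\approx M(\theta(0),r_\infty(t))$.*

*Proof.* By Lemma 5 we may assume that the flow stays in a fixed ball. There $\sqrt w\|\mathcal HY_\mu\|$ is polylog, so $\mathcal DY$ changes negligibly. By (G4) and (∗), $\mathcal DY\mathcal DY^T\approx\tilde\Theta$ along the flow. Gronwall's lemma gives $Y(t)\approx Y_\infty(t)$, hence $r(t)\approx r_\infty(t)$.

Let $u$ be one of the hidden vectors $z_i^\ell,\alpha_i^\ell,g_\mu^\ell,\delta_\mu^\ell$. Then
$$\partial_tu=-w^{-1/2}\sum_\mu r_\mu(t)\;w\,\mathcal Du\big[\nabla(Y_\mu/\sqrt w)\big].$$
By Lemmas 2 and 3, $\|u(t)-u(0)\|_\infty$ is negligible. Also $\|A^\ell(t)-A^\ell(0)\|=O_{\mathbb P}(w^{-1/2})$. So every factor in (A.1) changes negligibly, and each has polylog norm. ∎

### B.3 Neurons with a large gradient

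Put $\tau=(\log w)^{1/4}$ and $\mathcal B=\{n:|\bar g_n|>\tau\}$. Let $P_{\mathcal B}$ be the projection of $\mathcal E$ onto the blocks of these neurons. Since $\mathbb E|\mathcal B|=O(we^{-c_0\tau^2})$, the fraction $|\mathcal B|/w$ is negligible. Split (A.1) as
$$M=J^TP_{\mathcal B}\Delta J+M_0,\qquad M_0=J^T\Delta_0J+J^TDV+V^TDJ,\qquad\Delta_0=(1-P_{\mathcal B})\Delta .$$
The norms of $J$, $D$ and $V$ are $O_{\mathbb P}(1)$. Hence $\|M_0\|=O_{\mathbb P}(\tau)$, uniformly for bounded $r$.

Define $\mathbf B$ like $\mathbf A$, with $B^\ell/\sqrt w$ in place of $A^\ell$. A *word* is a product of a fixed number of factors, each of which is $\mathbf B$, $\mathbf B^T$ or an $\mathcal F$-measurable local operator of polylog norm.

**Lemma 8.** *Let $X$ be a word and $\bar X=\mathbb E[X\mid\mathcal F]$.*

1. *$\bar X$ is local. Up to a uniformly negligible error, its block at $n$ is a polynomial in the entries of the local factors at $n$ and in layer averages of products of entries of the local factors. This polynomial depends only on the sequence of factor types and on the layer of $n$. Each monomial uses one entry of each local factor.*
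2. *$P_{\mathcal B}XP_{\mathcal B}\approx P_{\mathcal B}\bar X$, and $P_{\mathcal B}Xp\approx0$ for every flat vector $p$.*

*Proof.* (1) Conjugation by signs attached to the neurons preserves the conditional law of $\mathbf B$ and fixes every local operator. So $\bar X$ is local.

Expand its block at $n$ over closed walks on the neurons, and apply Wick's formula. If there are $2m$ Gaussian factors, a pairing has weight $w^{-m}$ and identifies the steps of the walk in pairs. The resulting graph is connected and has at most $m$ edges, so it has at most $m$ vertices other than $n$. Summing over one such vertex gives $w$ times a layer average. The pairings with exactly $m$ such vertices give the polynomial. The others contribute $w^{-1}$ times a polylog quantity.

(2) Condition on $\mathcal F$, and normalize the local factors to have norm at most one. Let $\mathcal V$ be spanned by $p$ and the range of $P_{\mathcal B}$. Its dimension is at most $m'=N|\mathcal B|+1$.

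The convex set $\{\max_\ell\|B^\ell\|\le3\sqrt w\}$ has probability $1-O(e^{-c_0w})$. On this set, for unit vectors $u,u'$, the function $u^TXu'$ is bounded and $O(w^{-1/2})$-Lipschitz in the Gaussian entries. Extend it to the whole space with the same bounds. This changes its mean by an exponentially small amount.

Gaussian concentration and a union bound over a $1/4$-net of the unit sphere of $\mathcal V$, of size at most $9^{m'}$, give
$$\|P_{\mathcal V}(X-\bar X)P_{\mathcal V}\|=O_{\mathbb P}\big(\sqrt{m'/w}\big).$$
This is negligible. Finally, $\bar X$ commutes with $P_{\mathcal B}$, and $|P_{\mathcal B}p|\le\sqrt{N|\mathcal B|}\,\|p\|_\infty$ is negligible. ∎

We can now define the matrices $Q_\ell$ of Section 3.1. Let $\boldsymbol\Theta$ be obtained from $JJ^T=\mathbf TUU^T\mathbf T^T$ by replacing $\mathbf A$ with $\mathbf B$. Consider the sum of words
$$\boldsymbol\Theta\Delta\boldsymbol\Theta\Delta\boldsymbol\Theta+\boldsymbol\Theta D\,VV^TD\,\boldsymbol\Theta.\tag{B.2}$$
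Take the polynomial that Lemma 8 attaches to it at a neuron $n$ of layer $\ell$. Set the block of $\Delta$ at $n$ to zero, and replace the blocks in (G1) and all layer averages by their Gaussian limits. The result is a symmetric matrix $R_\ell$, whose entries are deterministic polynomials in $\sigma'(z_n)$ and $r$. Put
$$Q_\ell=(\Theta^\ell)^{-1/2}R_\ell\,(\Theta^\ell)^{-1/2}.$$
Inverses are taken on the range of $\Theta^\ell$; only $\Theta^1$ can be singular. We write $K_n,R_n,Q_n$ for these matrices evaluated at $(\bar z_n,\bar g_n)$, and $\Theta_n=\Theta^\ell$.

**Lemma 9.** *Uniformly for bounded $r$, and with direct sums over $n\in\mathcal B$,*
$$P_{\mathcal B}JJ^TP_{\mathcal B}\approx\bigoplus\Theta_n,\qquad P_{\mathcal B}JM_0J^TP_{\mathcal B}\approx0,\qquad P_{\mathcal B}JM_0^2J^TP_{\mathcal B}\approx\bigoplus R_n,$$
$$P_{\mathcal B}J\nabla Y_\mu\approx0,\qquad P_{\mathcal B}JM_0\nabla Y_\mu\approx0 .$$

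*Proof.* Both sides are polynomials of degree at most two in $r$, so it suffices to treat a fixed $r$. Expand each left side using (B.1) and (G1)–(G3). The matrix $UV^T$ and the vectors $U\nabla Y_\mu$ and $V\nabla Y_\mu$ are flat.

Consider a term with a flat factor, and cut it at the leftmost one. It then begins with $P_{\mathcal B}Xp$, for a word $X$ and a flat vector $p$, and the rest has polylog norm. By Lemma 8 it is negligible. This proves the last two claims.

In the first three claims, the remaining terms are respectively $\boldsymbol\Theta$, $\boldsymbol\Theta\Delta_0\boldsymbol\Theta$, and (B.2) with $\Delta_0$ in place of $\Delta$. By Lemma 8 we may replace them by their conditional expectations.

The diagonal block of $\boldsymbol\Theta$ for layer $\ell+1$ is
$$\boldsymbol\Theta^{\ell+1}=\hat\Sigma^{\ell+1}\otimes\mathrm{Id}_w+w^{-1}B^\ell D\,\boldsymbol\Theta^\ell D\,(B^\ell)^T,$$
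where $B^\ell$ acts separately for each input. Given $\mathcal F$, the matrix $B^\ell$ is independent of $\boldsymbol\Theta^\ell$. By induction and (∗), the expected block at a neuron is $\approx\Sigma^{\ell+1}+\Theta^\ell\odot\dot\Sigma^{\ell+1}=\Theta^{\ell+1}$. This proves the first claim.

For $n\in\mathcal B$, the block of $\Delta_0$ at $n$ is zero. In a layer average we may replace $\Delta_0$ by $\Delta$, because $|\mathcal B|/w$ is negligible, and then apply (∗). This proves the third claim.

In the second claim, each surviving monomial contains an average with exactly one entry of $\Delta$. Its Gaussian limit is zero, because $\bar g_n$ is centered and independent of $\bar z_n$. ∎

Let $\tilde J=\big(\bigoplus\Theta_n^{-1/2}\big)P_{\mathcal B}J$, viewed as a map into $\bigoplus_{n\in\mathcal B}\mathrm{ran}\,\Theta_n$. By Lemma 9, $\tilde J\tilde J^T\approx\mathrm{Id}$. So, with probability tending to one, we can define $\mathcal U=(\tilde J\tilde J^T)^{-1/2}\tilde J$. It satisfies $\mathcal U\mathcal U^T=\mathrm{Id}$ and $\mathcal U\approx\tilde J$.

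The first claim of Lemma 9 also shows that the component of $P_{\mathcal B}J$ in $\bigoplus\ker\Theta_n$ is negligible. With $\mathbf K=\bigoplus_{n\in\mathcal B}K_n$ and $\mathbf Q=\bigoplus_{n\in\mathcal B}Q_n$, we conclude that
$$M\approx\mathcal U^T\mathbf K\,\mathcal U+M_0,\qquad\mathcal UM_0\mathcal U^T\approx0,\qquad\mathcal UM_0^2\mathcal U^T\approx\mathbf Q,\qquad\mathcal U\nabla Y_\mu\approx0,\qquad\mathcal UM_0\nabla Y_\mu\approx0.\tag{B.3}$$
These estimates are uniform for bounded $r$, so they also hold at the random value $r=r_\infty(t)$.

### B.4 The tail of one neuron

Call $r$ *regular* if $\kappa$ is differentiable at $r$. Under (ND), $\kappa(e_\mu)\ge\Theta_{ii}^{L-1}\|\sigma''\|_\infty>0$, so $\kappa$ is a nonzero seminorm. Hence almost every $r$ is regular, and $\kappa(r)>0$ at regular points. By Lemma 1, $r_\infty(t)$ is almost surely regular.

Choose $\ell$ uniformly among the hidden layers. Write $g=\rho\,\hat\omega$ with $\hat\omega=(\Pi^\ell\otimes\mathrm{Id}_d)^{1/2}\omega$, where $\omega$ is uniform on the unit sphere and $\rho$ is an independent $\chi_{Nd}$ variable. Then $K_\ell=\rho K^0$, where
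$$u^TK^0u=\sum_is_i\,y_i^2\;r_i\cdot\hat\omega_i,\qquad s=\sigma''(z),\quad y=(\Theta^\ell)^{1/2}u.\tag{B.4}$$
Maximizing over $\omega$ shows that $\kappa(r)$ is the maximum of (B.4) over the compact set of all $(\ell,s,\omega,u)$. So $\kappa(r)$ is the essential supremum of $h=\lambda_{\max}(K^0)$. By the symmetry $\omega\mapsto-\omega$, it also bounds $\|K^0\|$.

**Lemma 10.** *Suppose $\kappa=\kappa(r)>0$.*

1. *If $x_w/a_w\to q\in(0,\infty)$, then $\nu_w(x_w+\kappa^2y/a_w)/\nu_w(x_w)\to e^{-qy}$ for every $y\in\mathbb R$. Moreover $b_w\sim a_w$ and $\nu_w(b_w+\kappa^2y/a_w)\to e^{-y}$.*
2. *Uniformly over $|r'-r|\le(\log w)^{-2}$, we have $b_w(r')-b_w(r)=o(1/a_w)$.*
3. *If $r$ is regular, there is $\kappa'<\kappa$ such that at most one eigenvalue of $K^0$, counted with multiplicity, has modulus above $\kappa'$.*

*Proof.* (1) Put $X(\rho)=\lambda_{\max}(\rho K^0+Q_\ell/a_w)$. This function is convex in $\rho$, and $|X(\rho)-\rho h|=O(1/a_w)$ uniformly. Recall that $\mathbb P(\rho>x)\sim c_0x^{Nd-2}e^{-x^2/2}$.

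For $x\asymp a_w$ and small $\varepsilon>0$,
$$\mathbb P(X>x,\ h\le\kappa-\varepsilon)\le\exp\Big(-\frac{(1+o(1))x^2}{2(\kappa-\varepsilon)^2}\Big),\qquad\mathbb P(X>x)\ge\mathbb P\big(h>\kappa-\tfrac\varepsilon2\big)\exp\Big(-\frac{(1+o(1))x^2}{2(\kappa-\varepsilon/2)^2}\Big).$$
So the event $h\le\kappa-\varepsilon$ carries a vanishing share of the tail. Together with $h\le\kappa$, these bounds also give $\log\nu_w(x)=\log w-(1+o(1))x^2/(2\kappa^2)$. Hence $b_w\sim a_w$.

Condition on $(\ell,z,\omega)$ with $h>\kappa-\varepsilon$. Then $\{X>x\}=\{\rho>\rho_x\}$ with $\rho_x=x/h+O(1/a_w)$. By convexity, the slopes of $X$ at $\rho\asymp a_w$ lie between $(X(\rho)-X(0))/\rho$ and $h$. So they equal $h+O(a_w^{-2})$.

For $x=x_w$ and $x'=x+\kappa^2y/a_w$, it follows that $(\rho_{x'}^2-\rho_x^2)/2\to qy\kappa^2/h^2$ uniformly. The conditional ratio of the tails therefore tends uniformly to $e^{-qy\kappa^2/h^2}$. Letting $\varepsilon\to0$ proves the ratio limit. The last claim follows because $\nu_w(b_w)\le1<\nu_w(x)$ for every $x<b_w$.

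(2) Outside the event $\rho>\log w$, which has probability $o(1/w)$, replacing $r$ by $r'$ changes $X$ by $O(1/\log w)=o(1/a_w)$. Now apply (1).

(3) The expression (B.4) is linear in $r$. At any maximizer, its coefficient vector $(s_iy_i^2\hat\omega_i)_i$ is a subgradient of $\kappa$, so it equals $\nabla\kappa(r)\ne0$. Fix $i$ with $\nabla_{r_i}\kappa(r)\ne0$. Suppose that some $K^0$ has two eigenvalues of modulus $\kappa$.

If they are equal, we may assume that they are positive, by changing the sign of $\omega$. Their eigenspace contains a unit vector with $y_i=0$. This maximizer has $i$-th coefficient zero, a contradiction.

If they are opposite, there are maximizers $(\ell,s,\omega,u)$ and $(\ell,s,-\omega,u')$. Then $s_iy_i^2\hat\omega_i=-s_iy_i'^2\hat\omega_i$, so both sides vanish. This is again a contradiction.

The claim follows by compactness. ∎

### B.5 Edges

**Proposition 2.** *Let $r$ be either a deterministic regular vector or $r_\infty(t)$. Let $\hat M$ be a random symmetric matrix of the form*
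$$\hat M=\mathcal U^T\mathbf K\,\mathcal U+M_1,\qquad\|M_1\|=O_{\mathbb P}(\tau),\qquad M_1\mathcal U^T\approx M_0\mathcal U^T.\tag{B.5}$$
*Let $x_j^\pm$ be the $j$-th largest eigenvalue of $\pm\hat M$. Then both statements of Theorem 1 hold with $x_j^\pm$ in place of $\sqrt w\lambda_j^\pm$, and with any $r'\approx r$ in place of $r(t)$.*

By Lemma 7 and (B.3), the matrix $\sqrt w\,S(t)$ has the form (B.5) with $r=r_\infty(t)$.

*Proof.* **Independent blocks.** Condition on $Y_\infty(0)$. This fixes $r$, and the pairs $(\bar z_n,\bar g_n)$ remain independent with unchanged laws.

For every $\varepsilon>0$ we have $w\,\mathbb P(\rho>(1+\varepsilon)\sqrt{2\log w})\to0$. Take $\varepsilon$ small and apply Lemma 10(3). Outside an event of probability $o(1/w)$, the two matrices $\pm K_n+Q_n/a_w$ then have in total at most one eigenvalue above $(1-\varepsilon)a_w$.

By Lemma 10(1) and the symmetry $\bar g_n\mapsto-\bar g_n$, for each sign the expected number of neurons with an eigenvalue above $b_w+\kappa^2y/a_w$ tends to $e^{-y}$. Each neuron contributes with vanishing probability. By the Poisson limit theorem for independent rare events, the rescaled eigenvalues for the two signs converge, on every half-line $(y,\infty)$, to independent Poisson processes of intensity $e^{-y}dy$. Their ordered points have the law of $(-\log\gamma_j^\pm)_j$, whatever the value of $Y_\infty(0)$.

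Neurons outside $\mathcal B$ have $\|K_n\|=O(\tau)$ and do not contribute. So this limit describes the top eigenvalues of $\mathbf K^\pm=\pm\mathbf K+\mathbf Q/a_w$.

**Comparison of eigenvalues.** We treat the sign $+$; the other sign is identical. Relative to the range of $\mathcal U^T$ and its orthogonal complement, (B.3) and (B.5) give
$$\hat M=\begin{pmatrix}\mathbf K+Z_0&Z\\Z^T&M_2\end{pmatrix},\qquad Z_0\approx0,\qquad ZZ^T\approx\mathbf Q,\qquad\|M_2\|=O_{\mathbb P}(\tau).$$
In particular $\|Z\|=O_{\mathbb P}(1)$.

With probability tending to one, $M_2-x$ is negative definite for all $x\ge a_w/10$. The Schur complement of this block in $\hat M-x$ is $\mathbf K^++\mathsf E(x)-x$, where
$$\mathsf E(x)=Z_0+Z(x-M_2)^{-1}Z^T-\mathbf Q/a_w,\qquad\|\mathsf E(x)\|\le O_{\mathbb P}(1)\Big(\frac\tau{a_w^2}+\Big|\frac1x-\frac1{a_w}\Big|\Big),$$
uniformly in such $x$. By Sylvester's law of inertia, $\hat M$ and $\mathbf K^++\mathsf E(x)$ have the same number of eigenvalues above $x$, and the same number equal to $x$. Weyl's inequality then gives
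$$|x_j^+-\lambda_j(\mathbf K^+)|\le\|\mathsf E(x_j^+)\|=O_{\mathbb P}(1/a_w),\qquad\text{uniformly over }j\text{ with }x_j^+\ge a_w/10.\tag{B.6}$$

For fixed $j$, counting eigenvalues at $x=(1\pm\varepsilon)a_w$ shows that $x_j^+/a_w\to1$ in probability. Since $\tau=o(a_w)$, the bound (B.6) improves to $o_{\mathbb P}(1/a_w)$. This proves the first statement with centering $b_w(r)$. Lemma 10(2) and the continuity of $\kappa$ allow us to replace $r$ by $r'$.

**Eigenvectors.** A unit eigenvector $(e_1,e_2)$ for $x_j^+$ satisfies
$$e_2=(x_j^+-M_2)^{-1}Z^Te_1=O_{\mathbb P}(1/a_w),\qquad(\mathbf K^+-x_j^+)e_1=-\mathsf E(x_j^+)e_1=o_{\mathbb P}(1/a_w).$$
By the Poisson limit, $a_w$ times the distance from $\lambda_j(\mathbf K^+)$ to the other eigenvalues of $\mathbf K^+$ is bounded away from zero in probability. So $e_1$ is within $o_{\mathbb P}(1)$ of a $j$-th unit eigenvector $e$ of $\mathbf K^+$, which is supported on one neuron.

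The eigenvector of $\hat M$ is thus within $o_{\mathbb P}(1)$ of $\mathcal U^Te\approx\tilde J^Te$. This is a combination of the gradients of that neuron's pre-activations. By Lemma 7, these gradients may be taken at time $0$ or at time $t$. The neurons are distinct by the first step. ∎

*Proof of Corollary 1.* Take $\hat M=\sqrt w\,S(t)$ and $r=r_\infty(t)$. By Lemma 10(2), $(b_w(r(t))/b_w(r))^k\to1$ in probability, so we may use $b_w=b_w(r)$. By Proposition 2, any finite collection of the variables $(x_j^\pm/b_w)^k$ converges jointly to the corresponding $(\gamma_j^\pm)^{-1/\zeta}$.

It remains to show that the positive $x_j^+$ with $j>j_0$ contribute little when $j_0$ is large. The other sign is identical.

The eigenvalues below $a_w/10$ contribute $O(w5^{-k})\to0$. By (B.6) and $k=O(a_w^2)$, the others may be replaced by the eigenvalues of $\mathbf K^+$ at the cost of a factor $O_{\mathbb P}(1)$. These eigenvalues exceed $a_w/20$ with probability tending to one.

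Condition on $r$, and fix $\varepsilon>0$ with $2\varepsilon<1/\zeta-1$. By Lemma 10(1), applied along subsequences, for large $w$ we have
$$\nu_w(x-\kappa^2/a_w)\le e^{1+\varepsilon}\nu_w(x)\qquad\text{for all }x\in[a_w/30,\,b_w].$$
In this range, therefore, $\nu_w(b_w-p\kappa^2/a_w)\le e^{(1+\varepsilon)p}$ for integers $p\ge0$. Also $(1-p\kappa^2/(a_wb_w))^k\le e^{-(1/\zeta-\varepsilon)p}$.

Consider the neurons whose top eigenvalue lies between $a_w/20$ and $b_w-p_0\kappa^2/a_w$. Their positive eigenvalues contribute in expectation at most
$$N\sum_{p\ge p_0}e^{(1+\varepsilon)(p+1)-(1/\zeta-\varepsilon)p},$$
which tends to zero as $p_0\to\infty$. The number of neurons above this range is tight. By Lemma 10(3), their eigenvalues other than the top one contribute $o_{\mathbb P}(1)$. Choosing first $p_0$ and then $j_0$ large completes the proof. ∎

## C Orthogonality of I and S

**Proposition 3.** *The limit (3.2) holds, with $\Omega$ and $\Gamma$ as in Theorem 2.*

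*Under (ND), the $Nd$ largest eigenvalues of $H(t)$ are within $o_{\mathbb P}(1)$ of those of $\mathcal HC(Y(t))\tilde\Theta$. If $H^\flat$ is obtained from $H(t)$ by replacing them with zero, then $\sqrt w\,H^\flat$ has the form (B.5) with $r=r_\infty(t)$.*

*Proof.* **Moments.** The entries of $\mathcal DY\,M\,\mathcal DY^T$ are observables by (A.2). They change sign under the reflection $\mathsf R$, so they are centered. By Lemmas 4 and 5,
$$w\,\mathcal DY\,S\,\mathcal DY^T=\sqrt w\,\mathcal DY\,M\,\mathcal DY^T\to\Omega(t;r_\infty(t)),\qquad w\,\mathcal DY\,S^2\,\mathcal DY^T=\mathcal DY\,M^2\,\mathcal DY^T\to\Gamma(r_\infty(t)).$$
These limits define $\Omega$ and $\Gamma$.

Now expand $\mathrm{Tr}(I+S)^k$ and consider the products containing both matrices.

- The $k$ products with one factor $S$ give the first term of (3.2).
- For $k\ge3$, the $k$ products with exactly two factors $S$, cyclically adjacent, give the second term.
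- A product with exactly two factors $S$, not cyclically adjacent, contains $\mathcal DY\,S\,\mathcal DY^T$ twice. Its trace is $O_{\mathbb P}(w^{-2})$.
- Every other product has rank at most $Nd$ and norm $O_{\mathbb P}(\|S\|^3)=o_{\mathbb P}(1/w)$.

These bounds are uniform in time, which proves (3.2).

**Edges.** The nonzero eigenvalues of $I(t)$ are those of $\mathcal HC\,\mathcal DY\mathcal DY^T$. With probability tending to one there are $Nd$ of them, and they are bounded away from zero in probability. Since $\sqrt w\|S(t)\|$ is polylog, Weyl's inequality gives the claim on the largest eigenvalues.

Let $P_t$ be the projection onto the span of the gradients $\nabla Y_\mu(\theta(t))$. Let $\hat P$ be the spectral projection of $H(t)$ for its $Nd$ largest eigenvalues. By the Davis–Kahan theorem, $\sqrt w\|\hat P-P_t\|$ is polylog. Hence
$$\sqrt w\,(1-\hat P)I(1-\hat P)=\sqrt w\,(P_t-\hat P)I(P_t-\hat P)\approx0 .$$
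Lemma 7 gives $P_t\approx P_0$, and (B.3) gives $\mathcal UP_0\approx0$ and $\mathcal UM_0P_0\approx0$. Therefore
$$\sqrt w\,H^\flat\approx(1-P_0)M(1-P_0)\approx\mathcal U^T\mathbf K\,\mathcal U+(1-P_0)M_0(1-P_0).$$
The last summand has norm $O_{\mathbb P}(\tau)$, and $(1-P_0)M_0(1-P_0)\,\mathcal U^T\approx M_0\mathcal U^T$. This is (B.5). ∎

*Proof of Theorem 3.* Put $r_t=\nabla C(Y(\theta_t)/\sqrt w)$. Then
$$H_t^{\rm mf}=I_t+M(\theta_t,r_t),\qquad I_t=\mathcal DY^T\,\mathcal HC(Y/\sqrt w)\,\mathcal DY .$$
One gradient step has the following effect.

- For $1\le\ell\le L-2$, it adds $-\eta\sum_i\delta_i^{\ell+1}(r_t)(\alpha_i^\ell)^T/w$ to $A^\ell$.
- It adds program vectors to the columns of $W^0$, the rows of $W^{L-1}$ and the hidden biases.
- It adds program scalars to the entries of $b^{L-1}/\sqrt w$.

Since $\nabla C$ is $C^2$ with polynomially bounded derivatives, induction on $t$ shows that the quantities (A.2), evaluated at $(\theta_t,r_t)$, are observables of the initial parameters.

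The difference $\mathrm{Tr}(H_t^{\rm mf})^k-\mathrm{Tr}M(\theta_t,r_t)^k$ is a polynomial in the entries of $\mathcal HC(Y/\sqrt w)$ and of the matrices $\mathcal DY\,M^p\,\mathcal DY^T$. It is thus a scalar of a $C^1$ program, and it is bounded in $L^2$ by Lemma 2. Statement 1 now follows from Lemma 4. Statement 2 follows from the convergence of the forms $F_k$ and $\hat F_k$ in the proof of Proposition 1, because $r_0=r+O_{\mathbb P}(w^{-1/2})$.

For statement 3, we have $M(\theta_0,r_0)\approx M(\theta_0,r)$ and $\|I_0\|=O_{\mathbb P}(1)$. Moreover $I_0\,\mathcal U^T\approx0$ by (B.3). So $H_0^{\rm mf}$ has the form (B.5) with $M_1\approx M_0+I_0$, and Proposition 2 applies. ∎
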